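# The Limits of GreeDi: Random Partitions and Dense Neighborhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

GreeDi maximizes a submodular function in two rounds: it runs the greedy algorithm on each part of the data, and then on the union of the results. Under a random partition, its worst-case ratio is known to lie between $(1-1/e)/2$ and $1/2$. We improve both bounds. We construct a coverage function on which GreeDi obtains less than $0.487$ of the optimum, and we prove a guarantee of $3/8$. We then determine how far the density assumption in the original analysis of GreeDi can be weakened. If there are $m$ machines and every optimal element has $D$ close neighbors, the ratio tends to exactly $1/2$ throughout the range $1\ll D\ll m$. Under a matroid constraint it tends to exactly $1/3$.

## 1. Introduction

Choosing exemplars, active sets or summaries from a large dataset often amounts to maximizing a monotone submodular function. When the data is spread over $m$ machines, a standard method is the GreeDi protocol of Mirzasoleiman, Karbasi, Sarkar and Krause (2014). Each machine greedily selects $k$ elements, and a second greedy run selects $k$ elements from their union.

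That paper states two kinds of guarantee for a random partition. If the objective is Lipschitz and the optimal elements have sufficiently many close neighbors, GreeDi essentially attains the centralized ratio $1-1/e$. Without these assumptions it attains $(1-1/e)/2$. We study how far the two guarantees can be improved. In particular:

- We show that GreeDi is not a $1/2$-approximation. Its ratio is at most $\frac35(1-e^{-5/3})<0.487$, even for coverage functions on which greedy meets no ties.
- We raise its guarantee from $0.316$ to $3/8$, for all $m$ and $k$.
- We show that $D$ close neighbors per optimal element give the ratio $1/2-O(1/D)$, and that any constant above $1/2$ requires $D=\Omega(m)$.
- For matroid constraints, we show that the corresponding tight constant is $1/3$. The previous guarantee was $1/4$.

All of these results concern the unmodified protocol. We do not determine the exact constant when no density is assumed.

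Section 2 reviews earlier work, and Section 3 fixes the setting. Section 4 presents the results for cardinality constraints, and Section 5 treats matroids. Section 6 concludes. Proofs are collected in the appendix.

## 2. Background and Related Work

### 2.1 Centralized Greedy

Greedy achieves $1-1/e$ for monotone submodular maximization under a cardinality constraint (Nemhauser et al., 1978), and $1/2$ under a matroid constraint (Fisher et al., 1978). In the classical tight example for the first bound, each greedy choice covers a thin slice of every optimal set. We use this pattern as a building block.

### 2.2 GreeDi on Random Partitions

Barbosa et al. (2015) proved the guarantees $(1-1/e)/2$ and $1/4$ for the two constraints. Mirrokni and Zadimoghaddam (2015) independently proved a constant guarantee for cardinality constraints, and observed that greedy core-sets of size $k$ cannot preserve more than half of the optimum. To our knowledge, these are the best previous bounds for GreeDi.

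From both papers we take the device of asking whether a machine would reject an element that it does not hold. Mirrokni and Zadimoghaddam also combine forwarded optimal elements with a prefix of one machine's solution. Our Lemma 12 shows that a plain second greedy run already competes with an average of such combinations. Theorem 4 extends their upper bound of $1/2$ to dense instances.

### 2.3 Other Two-Round Protocols

Mirrokni and Zadimoghaddam (2015) obtain $0.545$ using replicated data, larger core-sets and a different second round. Barbosa et al. (2016) obtain $1/2-\varepsilon$ with another protocol that replicates data. Liu and Vondrák (2019) obtain $1/2-o(1)$ by thresholding with a shared sample. Our example shows that GreeDi is strictly weaker than these protocols in the worst case.

## 3. Distributed Submodular Maximization

### 3.1 The Protocol

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular, with $f(\emptyset)=0$. The *gain* of $e$ given $Z$ is $f(e\mid Z)=f(Z\cup\{e\})-f(Z)$. Greedy repeatedly adds a feasible element of largest gain until none remains. It breaks ties by a fixed order on $V$, which is part of the instance.

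Every element is assigned independently and uniformly to one of $m$ machines. Machine $i$ runs greedy on its part $V_i$. Let $B$ be the union of the $m$ solutions, and let $T$ be the greedy solution on $B$. GreeDi returns the best of these $m+1$ sets, denoted $A^{\rm gd}$. We write $A^{\rm c}=\{e_1,\dots,e_k\}$ for an optimal solution. Until Section 5, the constraint in both rounds is $|S|\le k$.

In a *coverage function*, each element covers a subset of a finite measure space, and $f(S)$ is the weight of the union.

### 3.2 Geometric Structure

We follow Mirzasoleiman et al. (2014). Given a metric $d$ on $V$, the function $f$ is *$\lambda$-Lipschitz* if
$$|f(\{u_1,\dots,u_t\})-f(\{u'_1,\dots,u'_t\})|\le\lambda\sum_j d(u_j,u'_j)$$
for any two sets of equal size, listed in any order.

**Definition 1.** An instance is *$(D,\alpha)$-dense* if there are disjoint sets $N_1,\dots,N_k$ of size $D$ such that every element of $N_j$ is within distance $\alpha$ of $e_j$.

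Every instance is $(1,0)$-dense, and is Lipschitz for the discrete metric. If each $e_j$ has $kD$ elements within distance $\alpha$, the instance is $(D,\alpha)$-dense.

The original analysis assumes $km\log(k/\delta^{1/m})$ such elements, which gives $D\approx m\log(k/\delta^{1/m})$. It concludes that $f(A^{\rm gd})\ge(1-1/e)(f(A^{\rm c})-\lambda\alpha k)$ with probability at least $1-\delta$.

## 4. The Approximation Ratio of GreeDi

We first give the example for random partitions without geometric assumptions. We then describe how the ratio depends on density.

### 4.1 Random Partitioning Does Not Give One Half

**Theorem 2.** For every $\eta>0$ there are $m$, $k$ and a coverage function $f$, on which no two candidates ever have equal gain, such that
$$\mathbb E f(A^{\rm gd})\le\Big(\tfrac35\big(1-e^{-5/3}\big)+\eta\Big)f(A^{\rm c}).$$

The constant is $0.48667\ldots$. In the example, half of the optimal elements are rejected by almost every machine. The other half form five groups, and each machine rejects one group at random. A machine therefore has to outbid only $3k/5$ optimal elements, which it does along the classical tight sequence.

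About $2k/5$ optimal elements reach the second round, where decoys outbid them. The difficulty is that these survivors are random, and the decoys must match them. The instance makes greedy itself carry the necessary information. Each machine selects elements that encode its survivors, and those elements steer the second round towards the matching decoys. The ground set has size exponential in $k$.

### 4.2 Guarantees with Small Neighborhoods

Put
$$\psi_D=\frac{D^D}{(D+1)^{D+1}}<\frac1{eD},\qquad q=\Big(1-\frac1m\Big)^D.$$

**Theorem 3.** If $f$ is $\lambda$-Lipschitz and the instance is $(D,\alpha)$-dense, then
$$\mathbb E f(A^{\rm gd})\ge\max\Big\{\frac{k}{2k-1}(1-\psi_D),\ \Big(1-\frac1e\Big)(1-q)\Big\}\big(f(A^{\rm c})-\lambda\alpha k\big).$$
In particular, $\mathbb E f(A^{\rm gd})\ge\frac38f(A^{\rm c})$ on every instance.

The second term comes from a single machine, as in the original analysis. The first term uses both rounds and does not depend on $m$. It is at least $0.375$, $0.425$ and $0.447$ for $D=1,2,3$.

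### 4.3 How Dense Must the Data Be?

**Theorem 4.** Let $m\ge2$, $D\ge1$ and $\alpha,\eta>0$. There are $1$-Lipschitz, $(D,\alpha)$-dense coverage instances on which $\mathbb E f(A^{\rm gd})/f(A^{\rm c})$ is at most

1. $\dfrac{k}{2k-1}+\dfrac{kD^2}{m}$, for any prescribed $k$;
2. $\dfrac1{1+q}+\eta$, for some $k$.

Thus the factor $k/(2k-1)$ in Theorem 3 is optimal for every $k$. Let $c(m,D)$ be the largest coefficient of $f(A^{\rm c})-\lambda\alpha k$ that is valid for all instances in Theorem 3. Letting $\alpha\to0$ and using $1-D/m\le q\le e^{-D/m}$ gives the following.

**Corollary 5.** If $D\to\infty$ and $D/m\to0$, then $c(m,D)\to1/2$. The bound $c(m,D)\ge1/2+\eta$ requires $D\ge2\eta m$. If $D/m\to\infty$, then $c(m,D)\ge1-1/e-o(1)$.

The linear dependence on $m$ in the original density assumption is therefore necessary, even for a guarantee only slightly above $1/2$.

## 5. Matroid Constraints

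Now let the feasible sets be the independent sets of a matroid of rank $k$, with greedy used in both rounds. As in Mirzasoleiman et al. (2014), the constraint is *locally replaceable* if $A^{\rm c}$ remains feasible when its elements are replaced by distinct elements within distance $\alpha$.

**Theorem 6.** If the instance is $\lambda$-Lipschitz, $(D,\alpha)$-dense and locally replaceable, then
$$\mathbb E f(A^{\rm gd})\ge\frac{1-\psi_D}{3}\big(f(A^{\rm c})-\lambda\alpha k\big).$$
Conversely, for all $m,D$ and $\alpha,\eta>0$, there is such an instance, with $\lambda=1$ and a partition matroid, on which $\mathbb E f(A^{\rm gd})\le\big(\frac{2-q}{3}+\eta\big)f(A^{\rm c})$.

For $D=1$ this recovers the known guarantee of $1/4$. For $1\ll D\ll m$, both bounds tend to $1/3$.

## 6. Conclusion

The worst-case behavior of GreeDi has three regimes. Without a density assumption, its ratio lies between $0.375$ and $0.487$. With large neighborhoods of size $o(m)$, the ratio tends to $1/2$. A guarantee near $1-1/e$ needs neighborhoods whose size is proportional to the number of machines. The exact constant in the first regime remains open.

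## Appendix A. Proofs

*Copies* of an element are distinct elements that cover the same set. Once one copy is selected, the others have gain zero, and we regard the element as selected.

### A.1 Proof of Theorem 2

We build a coverage function $F$ with many ties, and then remove them using the following lemma.

**Lemma 7.** Let $F$ be a coverage function on $V$, and let $\prec$ be an order on $V$. Given real numbers $c(e)$ and $c(e,u)=c(u,e)$, define the penalty
$$\operatorname{pen}(e\mid Z)=c(e)+\sum_{u\in Z}c(e,u).$$
There is a coverage function $f$ with $F\le f\le F+1$ such that, for every $Z$, the gains $f(e\mid Z)$ rank the elements outside $Z$ strictly: first by larger $F(e\mid Z)$, then by smaller penalty, and then by $\prec$.

*Proof.* Adding one constant to all $c(e,u)$ preserves the ranking, so assume $c(e,u)\ge0$. For each pair, add an item of weight $\xi c(e,u)$ covered by exactly $e$ and $u$. Give each $e$ a private item of weight $\xi\big(C-c(e)-\sum_{u\ne e}c(e,u)\big)$, where $C$ is large enough to make these weights positive.

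The new items add $\xi(C-\operatorname{pen}(e\mid Z))$ to the gain of $e\notin Z$. Since $V$ is finite, a small $\xi>0$ preserves all strict comparisons of $F$. Still smaller private items implement $\prec$. ∎

From now on, "gain" refers to $F$.

**Parameters.** Fix a small $\varepsilon$ such that $1/(3\varepsilon)$ is an integer. Put
$$\rho=1-\varepsilon,\qquad L=\frac5{3\varepsilon},\qquad m=4^r,\qquad k=10rm.$$
We let $r\to\infty$ through multiples of an integer, depending on $\varepsilon$, that makes all counts below integral. The notation $o(\cdot)$ and the phrase "with high probability" refer to this limit. Constants in $O(\varepsilon)$ are absolute.

**Optimal elements.** Let $O=H\cup M$, with $|H|=|M|=k/2$. Split $M$ into five *groups* $M_1,\dots,M_5$, each consisting of $m$ *blocks* of $r$ elements.

Each $o\in O$ covers its own *cell* of weight one, so $F(O)\ge k$. Each $o\in M$ also covers its own *cap*, an item of weight $3\varepsilon$.

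A cell is a probability space with coordinates $(x,y,u,w)$. The variables $x$, $y-x$, $u$ and $w$ are independent. The first two take the value $\ell\ge0$ with probability $\varepsilon\rho^\ell$, and the last two are uniform on $[0,1)$. Thus
$$\Pr[x\ge\ell]=\rho^\ell,\qquad \Pr[y=\ell]=(\ell+1)\varepsilon^2\rho^\ell,\qquad \Pr[y\ge b\mid x=\ell]=\rho^{\max(b-\ell,0)}.\tag{1}$$

**Other elements that meet cells.** Below, $\ell\ge0$ is called the *level*, and $I(i,n)=[(i-1)/n,i/n)$.

- A *blocker* $g(\theta,\ell,i)$ exists for each type $\theta\in[5]$, level $\ell<L$ and $i\in[3\varepsilon k/5]$. In every cell of $H\cup M_\theta$, it covers the points with $x=\ell$ and $u\in I(i,3\varepsilon k/5)$. These have total weight $\rho^\ell$, of which five sixths lies in $H$. It also covers its own cap, of weight $\varepsilon$. The pair $(\ell,i)$ is its *slot*. There are exactly $k$ slots.

- A *decoy* $d(S,\ell,i)$ exists for each subset $S$ of a block with $|S|=4r/5$, each level with $\rho^\ell>1/4$, and each $i\in[4\varepsilon r/5]$. In every cell of $S$, it covers the points with $x=\ell$ and $w\in I(i,4\varepsilon r/5)$. Its weight is $\rho^\ell$.

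- A *damper* $p(\ell,i)$ exists for each level with $\rho^\ell>1/4$ and each $i\in[n_\ell]$, where
$$v_\ell=\tfrac56\rho^\ell+\tfrac1{30}+\varepsilon,\qquad n_\ell=\frac{k(\ell+1)\varepsilon^2\rho^\ell}{2v_\ell}.$$
In every cell of $H$, it covers the points with $y=\ell$ and $w\in I(i,n_\ell)$. These have total weight $v_\ell\le1$. Split the dampers into $O(k/r)$ classes of size at most $r$. The members of a class also cover a shared *ticket*, an item of weight $1/4$.

**Control elements.** These meet no cells.

- All *type elements* cover one common item of weight $2$. Each has a label in $[5]$.
- Split each group into sets of size $1+1/(3\varepsilon)$. For each set, a *remover* covers the caps of its members, of total weight $1+3\varepsilon$.
- There are $m$ further items of weight $1+2\varepsilon$. For each $P\subseteq M$, the *report* $h(P,i)$ covers the $i$-th of them.
- There are two *flags*. Each covers all caps, all tickets, and its own item of weight $3$.

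The total weight outside the cells is $O(\varepsilon k)+o(k)$.

**Multiplicities.** The flags and the elements of $O$ occur once. Every decoy and damper has $r^2$ copies. Take enough type elements, and enough copies of every blocker, remover and report, that with high probability each machine receives a type element and a copy of each of these.

Choose the labels independently and uniformly at random. We will fix them at the end.

**Penalties.** All unspecified coefficients are zero.

1. Removers have $c(e)=1/2$. All decoys have the same $c(e)$, so negative that a decoy wins every tie against a non-decoy.
2. A type element with label $\theta$ has pair coefficient $1$ with each element of $M_\theta$, and with each blocker whose type is not $\theta$.
3. A report $h(P,i)$ has $c(e)=2m|P|$. Its pair coefficient is $-2m$ with each element of $P$, and $2m$ with each element of $M\setminus P$. It is $-m|P|$ with each flag, $1$ with each other report having the same $P$, and $-|P\cap S|$ with each decoy $d(S,\ell,j)$.

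The order $\prec$ is independent of the labels, and it compares decoys first by their sets $S$. Let $f$ be given by Lemma 7.

If $Z$ contains no decoy and contains $\phi$ flags, then
$$\operatorname{pen}(h(P,i)\mid Z)=2m\,|P\,\triangle\,(Z\cap M)|-\phi m|P|+\#\{\text{reports in }Z\text{ with set }P\}.\tag{2}$$

**A typical partition.** Call the elements of $O$, the decoys and the dampers *scarce*. A machine is *ordinary* if it holds no flag. The *type* of a machine is the label of its $\prec$-first type element. With high probability:

- (a) every machine holds a type element and a copy of every blocker, remover and report;
- (b) the flags lie on different machines;
- (c) every machine holds at most $k/r$ scarce elements;
- (d) each type occurs on $(1/5+o(1))m$ machines.

For (c), the expected number on a machine is $O(2^rr^3)$, whereas $k/r=10\cdot4^r$. A Chernoff bound and a union bound therefore apply. For (d), the types are independent and uniform once the partition is fixed. Lemmas 8 and 9 assume (a)–(d).

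**Lemma 8.** Every machine's solution has value at most $\big(\frac35(1-e^{-5/3})+O(\varepsilon)+o(1)\big)k$. Its last selection has gain strictly between $0$ and $1/4$.

*Proof.* Blockers in different slots are disjoint. Within the cells, a scarce element covers a set of weight at most one that does not depend on $u$. It therefore overlaps a blocker in weight at most $5/(3\varepsilon k)$. By (c), throughout the run,
$$\text{a blocker in an unused slot of level }\ell\text{ has uncovered cell weight at least }\rho^\ell-o(1).\tag{3}$$

This quantity is at least $e^{-5/3}-O(\varepsilon)-o(1)>0.18$. A blocker in a used slot has no uncovered weight in $H$, so its gain is at most $1/6+\varepsilon<0.18$. Some slot is unused before each of the $k$ steps. Hence all selected gains are positive, and no slot is used twice.

The selected blockers thus cover cell weight at most
$$\sum_{\ell<L}\tfrac35\varepsilon k\rho^\ell=\tfrac35(1-\rho^L)k.$$
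Everything else contributes $O(\varepsilon k)+o(k)$.

Finally, count the selections with gain at least $1/4$. At most $(\frac35\ln4+O(\varepsilon))k$ are blockers, $O(\varepsilon k)$ are removers, and $o(k)$ are of other kinds. Since $\frac35\ln4<0.84$, there are fewer than $k$ of them. ∎

**Lemma 9.** An ordinary machine $j$ of type $\theta$ selects from $O$ exactly the set $P_j=V_j\cap(M\setminus M_\theta)$. Its selected reports are $h(P_j,1),\dots,h(P_j,m)$, and all its selected blockers have type $\theta$. A flagged machine selects the reports $h(\emptyset,1),\dots,h(\emptyset,m)$ and no others.

*Proof.* An ordinary machine first selects its $\prec$-first type element. Consider the subsequent selections with gain above $1+\varepsilon$. Dampers may occur among them, but they do not affect the gains or penalties of elements of $M$, removers or reports.

At gain $1+3\varepsilon$, the elements of $P_j$ have penalty $0$, removers have penalty $1/2$, and elements of $M_\theta$ have penalty $1$. So all of $P_j$ is selected. An element of $M_\theta$ loses to its remover as long as its cap is uncovered. All caps in $M_\theta$ are therefore covered by removers.

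Next come $m$ reports, at gain $1+2\varepsilon$. The last term of (2) is below $m$ at each of these steps, so every selected report has the set $P_j$. Afterwards all reports have gain zero.

We now show by induction that the machine never selects an element of $H\cup M_\theta$, a decoy inside $M_\theta$, or a blocker of another type. Let $\ell$ be the least level with an unused slot. Every cell of $H\cup M_\theta$ is then covered on $\{x<\ell\}$. Hence elements of $H\cup M_\theta$ and decoys inside $M_\theta$ have gain at most $\rho^\ell$. By (3), some blocker has gain at least $\rho^\ell+\varepsilon-o(1)$, so they are not selected.

It remains to compare a blocker of another type with the type-$\theta$ blocker in the same unused slot. They cover the same points in $H$, and their caps have equal weight. By induction, the part of the latter in $M_\theta$ is entirely uncovered. It therefore has at least as much gain, and it wins a tie by rule 2. This completes the induction.

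A flagged machine selects its flag, then a type element, and then $m$ reports. In (2) we have $\phi=1$ and $Z\cap M=\emptyset$, so $P=\emptyset$ is the unique best choice at each step. ∎

**Lemma 10.** With high probability, $B$ contains a copy of every decoy and every damper.

*Proof.* Call a machine *clear* for a given decoy if it is ordinary, its type differs from the decoy's group, and it holds no element of $O$ or different decoy from the same block. Call it clear for a given damper if it is ordinary and holds no different damper of the same class.

Under (a)–(d), a copy on a clear machine keeps gain at least $1/4$ until it is selected. For a decoy this follows from Lemma 9, and for a damper it follows from its ticket. By Lemma 8, it is selected.

Condition on the labels and on the positions of everything except the $r^2$ copies in question. A block or class accounts for only $O(2^rr^3)=o(m)$ scarce elements. So whenever (d) holds, at least half of the machines are clear. All copies miss these machines with probability at most $2^{-r^2}$. A union bound over the $2^{O(r)}$ decoys and dampers completes the proof. ∎

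**Lemma 11.** With high probability, $F(T)\le(0.485+O(\varepsilon)+o(1))k$.

*Proof.* Assume (a)–(d) and the conclusion of Lemma 10.

*The first selections.* The second round selects both flags, a type element, and then $m$ reports. By (2), the penalty of a report now counts only how often its set has already been selected. At most $m$ different sets are available, each with every index. So each set $P_j$ is selected at least once.

Let $R$ be the union of the sets $P_j$ over ordinary machines. Let $a_o$ count the selected reports whose set contains $o$, so that $a_o>0$ exactly when $o\in R$. The penalty of $d(S,\ell,i)$ is now a constant minus $\sum_{o\in S}a_o$.

In each block, let $S^*$ be the $\prec$-first set of size $4r/5$ maximizing this sum. Either $S^*$ contains all elements of $R$ in the block, or $S^*\subseteq R$. Call the decoys $d(S^*,\ell,i)$ *proper*. Call an element of $O\cap B$ a *stray* if it lies in no $S^*$.

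*There are few strays.* By (c) and Lemma 9, their number is at most
$$2k/r+\sum_{\text{blocks }Q}\big(|R\cap Q|-4r/5\big)^+.$$
Condition only on the labels and the positions of the type elements and flags, subject to (d). Each element of $M$ then lands independently, with probability $4/5+o(1)$, on an ordinary machine whose type differs from its group. Each summand therefore has expectation $O(\sqrt r)+o(r)$. By Markov's inequality, with high probability there are $o(k)$ strays. Assume this.

*There are many good decoys and dampers.* Put
$$\sigma=\tfrac{31}{120}=\tfrac56(0.27)+\tfrac1{30},\qquad \beta=\ln\tfrac{100}{27}.$$
Let $W$ consist of the proper decoys with $\rho^\ell\ge\sigma$ and the dampers with $\rho^\ell\ge0.27$, ignoring copies. There are $2\varepsilon k/5$ proper decoys per level. Summing this and $n_\ell$ over the levels gives
$$\frac{|W|}{k}=\frac25\ln\frac{120}{31}+\int_0^\beta\frac{15t}{25+e^t}\,dt+O(\varepsilon).$$
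The first term exceeds $0.541$. By Cauchy–Schwarz, the integral is at least
$$\frac{15\big(\int_0^\beta t\,dt\big)^2}{\int_0^\beta t(25+e^t)\,dt}=\frac{15(\beta^2/2)^2}{25\beta^2/2+(\beta-1)e^\beta+1}>0.467.$$
Hence $|W|>k$ for small $\varepsilon$.

*The remaining selections.* We show by induction that each one has gain at least $\sigma$ and is a proper decoy, a damper or a stray.

All caps and tickets are already covered. Within the cells, the proper decoys and dampers are pairwise disjoint. Strays miss the proper decoys, and together they cover only an $o(1)$ fraction of each damper. So an unselected proper decoy has gain exactly $\rho^\ell$, and an unselected damper has gain between $v_\ell-o(1)$ and $v_\ell$. Some member of $W$ is unselected, so the next gain is at least $\sigma$.

Let $a$ be the least level with an unselected proper decoy, and let $b$ be the least level with an unselected damper. Both exist, because the deepest levels have cell weights $30/120+O(\varepsilon)$ and $29/120+O(\varepsilon)$, which are below $\sigma$. We rule out all other candidates.

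- An element of some $S^*$ has gain at most $\rho^a$, as does a blocker of level $\ell\ge a$. Each loses to a proper decoy of level $a$, by rule 1 in case of a tie.
- For a blocker of level $\ell<a$, four fifths of its part in $M$ is covered, leaving at most $1/30$. All points of $H$ with $y<b$ are covered, so by (1) its uncovered weight in $H$ is at most $\frac56\rho^b$. Its gain is at most $v_b-\varepsilon$, and it loses to a damper.
- An improper decoy $d(S,\ell,i)$ loses to $d(S^*,\ell,i)$ while the latter is unselected. Afterwards its gain is at most $|S\setminus S^*|/|S|\le1/4<\sigma$.
- All remaining control elements have gain zero.

This completes the induction.

*The value.* Selected decoys have $\rho^\ell\ge\sigma$, and selected dampers have $\rho^\ell\ge0.27-O(\varepsilon)$. By (1),
$$\frac{F(T)}k\le\frac25(1-\sigma)+\frac12\big(1-0.27(1+\beta)\big)+O(\varepsilon)+o(1).$$
The two explicit terms sum to $0.48490\ldots$. ∎

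We have $0.485<\frac35(1-e^{-5/3})$. Lemmas 7, 8 and 11 therefore give, with high probability,
$$f(A^{\rm gd})\le\big(\tfrac35(1-e^{-5/3})+O(\varepsilon)+o(1)\big)k.$$
By averaging, this holds with high probability over the partition for some fixed labeling. Also $k\le f(A^{\rm c})\le f(V)\le2k$. Choosing $\varepsilon$ small and then $r$ large proves Theorem 2. ∎

### A.2 Proof of Theorem 3

Machine $i$ *rejects* $e$ if greedy on $V_i\cup\{e\}$ does not select $e$. We use two immediate properties of greedy with a fixed order. Deleting unselected elements does not change its run. Whether it would select one additional element depends only on that element and the run.

**Lemma 12.** Fix a partition and a machine $i$. Suppose $|U|\le k$ and every element of $U$ lies in $B$ or is rejected by machine $i$. Then $f(U)\le\frac{2k-1}{k}f(A^{\rm gd})$.

*Proof.* Let $G$ be the solution of machine $i$. Let $G_t$ and $T_t$ be the first $t$ selections of $G$ and $T$, and let $\gamma_t$ and $\tau_t$ be their $t$-th gains. If an input is exhausted early, pad its run with empty steps of gain zero. Put $U_1=U\setminus B$ and $U_2=U\cap B$.

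For $0\le t<k$, each $e\in G_t\cup U_2\subseteq B$ satisfies $f(e\mid T_t)\le\tau_{t+1}$. Each $e\in U_1$ satisfies $f(e\mid G_t)\le\gamma_{t+1}$. Therefore
$$f(U)\le f(T_t\cup G_t\cup U)\le f(T_t)+(t+|U_2|)\tau_{t+1}+|U_1|\gamma_{t+1}.$$

Sum over $t$. In $\sum_t\big(f(T_t)+t\tau_{t+1}\big)$, each $\tau_s$ has coefficient $(k-s)+(s-1)=k-1$. Hence
$$kf(U)\le(k-1+|U_2|)f(T)+|U_1|f(G)\le(2k-1)f(A^{\rm gd}).\qquad∎$$

Choose a machine $I$ uniformly, independently of the partition. Call an element *served* if it lies in $B$ or is rejected by machine $I$.

**Lemma 13.** A fixed set $N$ of size $D$ contains a served element with probability at least $1-\psi_D$.

*Proof.* Condition on the sets $V_i^0=V_i\setminus N$. For $e\in N$, let $K_e$ be the set of machines $i$ for which greedy on $V_i^0\cup\{e\}$ selects $e$. Let $e^*$ minimize $|K_e|$, and put $\pi=|K_{e^*}|/m$.

Suppose that no element of $N$ is served. Then no machine selects an element of $N$, so the runs on $V_i$ and $V_i^0$ agree for every $i$. It follows that each $e\in N$ was assigned to a machine outside $K_e$. Since machine $I$ does not reject $e^*$, it also follows that $I\in K_{e^*}$.

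These $D+1$ events are independent. They all hold with probability at most $\pi(1-\pi)^D\le\psi_D$. ∎

Put $w_j=f(e_j\mid\{e_1,\dots,e_{j-1}\})$, so that $\sum_jw_j=f(A^{\rm c})$. Suppose $U$ contains one element of $N_j$ for each $j\in J$. Discard the indices with $w_j<\lambda\alpha$, and apply the Lipschitz property and submodularity to the rest. This gives
$$f(U)\ge\sum_{j\in J}(w_j-\lambda\alpha)^+.\tag{4}$$

Form $U$ by taking one served element from each $N_j$ that has one. By Lemma 13 and (4),
$$\mathbb E f(U)\ge(1-\psi_D)\big(f(A^{\rm c})-\lambda\alpha k\big).\tag{5}$$
Lemma 12 now gives the first bound. Taking $D=1$ and $\alpha=0$ gives $3/8$.

For the second bound, form $U$ by taking one element from each nonempty set $N_j\cap V_1$. Each is nonempty with probability $1-q$, and machine 1 obtains at least $(1-1/e)f(U)$. Apply (4) again. ∎

### A.3 Proof of Theorem 4

Put distinct copies of the same element at distance $\alpha$, and all other pairs at distance $\max\{\alpha,f(V)\}$. This is a metric. The function is $1$-Lipschitz, because replacing elements by copies preserves the value, while any other replacement has distance at least $f(V)$.

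Both examples use three kinds of elements.

- *Heavy* elements cover disjoint sets of unit-weight items. Each has $D$ copies.
- Each of these items is also covered by its own *unit* element. It has enough copies to reach every machine with probability as close to one as we wish.
- Each *light* element covers a further unit-weight item and has $D$ copies.

Light elements come last in the order.

For the first statement, take one heavy element covering $k$ items, and $k-1$ light elements. The optimum is $2k-1$. With probability at least $1-kD^2/m$, every machine holds all unit elements, and no machine holds both a heavy and a light element. A machine holding a light element then selects the $k$ unit elements. No light element reaches $B$, so $f(A^{\rm gd})\le k$.

For the second statement, fix $0<q'<q$. Take $s$ heavy elements covering $s$ items each, put $k=\lfloor q's^2\rfloor$, and take $k-s$ light elements. The optimum is $s^2+k-s$.

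A machine misses each heavy element independently with probability $q$. As $s\to\infty$, with probability tending to one, every machine holds all unit elements and misses at least $q's$ heavy elements. Each machine then has a unit element of gain one available at every step. No light element reaches $B$, so $f(A^{\rm gd})\le s^2$. The ratio is at most $1/(1+q')+o(1)$. Take $q'$ close to $q$. ∎

### A.4 Proof of Theorem 6

We use the multiple exchange theorem of Greene (1973): if $B_1,B_2$ are bases of a matroid and $X\subseteq B_1$, then there is $Y\subseteq B_2$ such that $(B_1\setminus X)\cup Y$ and $(B_2\setminus Y)\cup X$ are bases.

**Lemma 14.** Suppose $U$ is independent and each of its elements lies in $B$ or is rejected by machine $i$. Then $f(U)\le3f(A^{\rm gd})$.

*Proof.* Let $G$ be the solution of machine $i$, and put $U_1=U\setminus B$ and $U_2=U\cap B$. Extend $U$ and $G$ to bases and apply the exchange theorem with $X=U_1$. This gives a partition $G=G'\cup G''$ such that $G'\cup U_2$ and $G''\cup U_1$ are independent.

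For $g\in G$, let $\omega(g)$ be its gain when selected. For $e\in U_1$, let $\omega(e)=f(e\mid G)$. For $z>0$, the set $G_z=\{g\in G:\omega(g)\ge z\}$ is a prefix of the run. It spans every $e\in U_1$ with $\omega(e)\ge z$, since otherwise greedy would select $e$ no later than the next step.

An independent subset of $G\cup U_1$ therefore has at most $|G_z|$ elements of weight at least $z$. Integrating over $z$ gives $\omega(G''\cup U_1)\le\omega(G)=f(G)$.

Now add to $G'\cup U_2$ the elements of $G''$ in their order of selection, followed by $U_1$. By submodularity,
$$f(U)\le f(G\cup U)\le f(G'\cup U_2)+\omega(G''\cup U_1)\le2f(T)+f(G).$$
The last step applies the $1/2$ guarantee of greedy to the independent set $G'\cup U_2\subseteq B$. ∎

Lemma 13 and inequality (5) hold unchanged for matroids. The set $U$ in (5) is independent by local replaceability. Lemma 14 then proves the guarantee.

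For the converse, take $s$ disjoint gadgets. Each has three parts of capacity one, three unit-weight items, and the following elements.

- For $j=1,2,3$, the element $o_j$ lies in part $j$, covers item $j$, and has $D$ copies.
- The element $g$ lies in part 1 and covers item 3. It has enough copies that, with high probability, every machine holds $g$ for every gadget.
- The element $t$ lies in part 2, covers item 3, and occurs once.

Ties favor $t$, and then $g$. Use the metric of Section A.3, increasing the distance between non-copies if necessary so that it exceeds $\alpha$. The instance is then dense and locally replaceable, and its optimum is $3s$.

Within a gadget, a machine without $t$ first selects $g$, which blocks $o_1$. It obtains a second item exactly when it holds $o_2$. The machine with $t$ first selects $t$, which blocks $o_2$. It obtains a second item exactly when it holds $o_1$. The second round also selects $t$ first, and obtains a second item exactly when that machine has forwarded $o_1$.

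Each of the $m+1$ runs thus obtains value $2$ from a gadget with probability $1-q$, and value $1$ otherwise, independently across gadgets. As $s\to\infty$, with high probability all these runs have value $(2-q+o(1))s$. ∎
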